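# Adversarial bilevel job selection for the total weighted completion time: polynomial on one machine, $\Sigma_2^p$-complete on two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel scheduling problem in which a leader picks $n$ out of $N$ jobs, a follower schedules them to minimize the total weighted completion time, and the leader wants this minimum to be as large as possible. On a single machine, only a pseudo-polynomial algorithm was known. We give a strongly polynomial algorithm that uses $\mathcal O(n^3N^3)$ arithmetic operations. It combines a threshold structure of the optimal selections with a dynamic program in which each job splits at most one state per list. We also show that the problem is $\Sigma_2^p$-complete on two identical machines, and on any larger fixed number of them. Finally, we solve in $\mathcal O(n^2N^2)$ operations the single machine problem in which the leader cooperates with the follower.

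## 1. Introduction

In a bilevel scheduling problem, the decisions are shared between two agents who move in turn. The leader moves first, knowing that the follower will then optimize its own criterion. A basic decision for the leader is *job selection*: among $N$ candidate jobs, it chooses the $n$ jobs that the follower must process. In the adversarial setting, denoted by $ADV\text{-}n$, the leader makes the follower's optimal value as bad as possible. In the optimistic setting, denoted by $OPT\text{-}n$, the leader has a criterion to minimize and the follower breaks ties in its favor.

Few bilevel scheduling problems have been classified exactly. Brown et al. (2005) analyzed the complexity of delaying the project of an adversary. Kis and Kovács (2012) gave hardness results and polynomial cases for problems in which the leader accepts jobs or assigns them to machines. T'kindt et al. (2024) studied adversarial problems on a single machine for the criteria $\sum_j C_j$, $\sum_j w_jC_j$, $L_{\max}$ and $\sum_j U_j$. For job selection with the criterion $\sum_j w_jC_j$ their algorithm is pseudo-polynomial. To our knowledge, neither a polynomial algorithm nor an $\mathcal{NP}$-hardness proof has been given since. Schau et al. (2026) considered job selection on uniform parallel machines. They proved that an optimistic problem is strongly $\mathcal{NP}$-hard but has a compact Mixed Integer Programming (MIP) formulation, which keeps it on the first level of the polynomial hierarchy. They also showed that the unweighted problem $Q|ADV\text{-}n|\sum_j C_j^F$ is solved by selecting the $n$ longest jobs.

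Selecting jobs so as to *minimize* $\sum_j w_jC_j$ belongs to scheduling with rejection, or with outliers. With job-dependent rejection penalties, the single machine problem is weakly $\mathcal{NP}$-hard (Engels et al., 2003) and W[1]-hard in the number of rejected jobs (Mnich and Wiese, 2015). Gupta et al. (2009) gave a constant-factor approximation under a profit requirement. We know of no polynomial exact algorithm for the case in which only the number of jobs is prescribed.

This paper is about the weighted adversarial problem. Its value is the worst cost that an optimal scheduler can face when any $n$ of $N$ potential orders may be placed. Weights make the selection difficult because there is no natural ranking of the jobs. A long, light job and a short, heavy job can each be the better choice, depending on the other selected jobs.

We determine the complexity of the problem for every number of identical machines.

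1. The $1|ADV\text{-}n|\sum_j w_jC_j^F$ problem is solvable in strongly polynomial time (Theorem 3.3). This is our main result.
2. For every fixed $m\geqslant 2$, the $Pm|ADV\text{-}n|\sum_j w_jC_j^F$ problem is $\Sigma_2^p$-complete (Theorem 2.1). Adding weights thus moves the adversarial problem of Schau et al. (2026) from $\mathcal P$ to the second level of the hierarchy.
3. On one machine, the $n$ jobs of minimum total weighted completion time can also be found in strongly polynomial time (Theorem 2.3).

Some of our tools are classical. The objective is known to be a convex quadratic function of the assignment variables (Skutella, 2001). Piecewise linear value functions were used by Gafarov et al. (2012) to make a pseudo-polynomial scheduling algorithm polynomial. The exchange in Lemma 2.2 is an uncrossing argument of the kind used in discrete convex analysis (Murota, 2003). The new ingredients are the construction of polynomially many threshold vectors, the pruning rule that they allow, and the two-machine reduction.

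Section 2 states the problem, gives the complexity results for parallel machines and for a cooperative leader, and describes the optimal selections. Section 3 presents the algorithm for the adversarial problem, which relies only on Sections 2.1 and 2.4. Section 4 concludes.

## 2. Formulation, complexity and structural properties

Each job $J_j$, $j=1,\ldots,N$, has a processing time $p_j$ and a weight $w_j$, both positive rationals. An integer $n$ with $1\leqslant n\leqslant N$ is given. We identify a job with its index and number the jobs in Weighted Shortest Processing Time (WSPT) order, i.e., $p_1/w_1\leqslant\cdots\leqslant p_N/w_N$. For a set $S$ of jobs, $p(S)$ and $w(S)$ denote its total processing time and total weight. We write $S_{\leqslant j}=\{i\in S: i\leqslant j\}$, and define $S_{<j}$, $S_{\geqslant j}$ and $S_{>j}$ in the same way.

### 2.1. Pairwise form of the objective

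Let $K_{ij}=\min(p_iw_j,\,p_jw_i)$, so that $K_{ij}=p_iw_j$ whenever $i\leqslant j$. The WSPT order is optimal on one machine (Smith, 1956). The follower's optimal value for a set $S$ is therefore
$$f(S)=\sum_{i,j\in S,\ i\leqslant j}K_{ij}.$$
The $1|ADV\text{-}n|\sum_j w_jC_j^F$ problem is to maximize $f(S)$ subject to $|S|=n$. On $m$ identical machines, the follower partitions $S$ into $m$ sets and minimizes the sum of their $f$-values. If all jobs of $U'$ precede all jobs of $U$, then
$$f(U'\cup U)=f(U')+f(U)+p(U')\,w(U).\tag{1}$$

Two jobs are *identical* if they have the same processing time and the same weight. Job $i$ *dominates* job $j$ if $p_i\geqslant p_j$, $w_i\geqslant w_j$ and they are not identical. Two jobs are *incomparable* if they are not identical and neither dominates the other. We use three elementary facts.

* **(F1)** If $i$ dominates $j$, then $K_{hi}\geqslant K_{hj}$ for all $h$, and $K_{ii}>K_{jj}$. So replacing $j\in S$ by $i\notin S$ strictly increases $f(S)$ and does not decrease $w(S)$.
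* **(F2)** If $i<j$ are incomparable, then $p_i<p_j$ and $w_i>w_j$. The opposite inequalities would contradict the WSPT order.
* **(F3)** Call a subset of $\{j,\ldots,N\}$ *left-justified* if it uses the smallest indices within each class of identical jobs of $\{j,\ldots,N\}$. Any subset can be made left-justified without changing its size or its values of $f$, $p$ and $w$.

### 2.2. Complexity on parallel machines

The decision version of the adversarial problem asks whether some selection of $n$ jobs forces the follower to pay at least a given value $\Theta$.

**Theorem 2.1.** *For every fixed $m\geqslant2$, the decision version of $Pm|ADV\text{-}n|\sum_j w_jC_j^F$ is $\Sigma_2^p$-complete.*

*Proof.* The question is whether there exists a selection such that all assignments to the machines cost at least $\Theta$. Hence the problem is in $\Sigma_2^p$. We reduce from the following problem, which is $\Sigma_2^p$-complete (Grüne and Wulf, 2025, Theorem 6).

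> **Subset Sum Interdiction (SSI)**
>
> *Data:* Nonnegative integers $a_1,\ldots,a_q$, $T$ and $k$. A *solution* is a set $Y\subseteq\{1,\ldots,q\}$ with $\sum_{i\in Y}a_i=T$.
>
> *Question:* Is there a set $X\subseteq\{1,\ldots,q\}$ with $|X|\leqslant k$ that meets every solution?

We may assume $T\geqslant1$, since the answer is no for $T=0$. We may also assume that a solution exists, since adding an item of value $T$ and increasing $k$ by one preserves the answer. Finally, we may assume $k\leqslant q$ and require $|X|=k$.

Let $m=2$ first. We build *large* jobs whose optimal schedules correspond to the solutions $Y$. We then add one *small* job per item $i$, which costs more when $i\in Y$. Put
$$B=\sum_{i=1}^q a_i,\qquad R=50(q+2)^2,\qquad G=qBR^q+2,\qquad A=7G,$$
$$\varepsilon=\frac1{2AR^{q+1}},\qquad \tau=\frac{\varepsilon^2}{4(q+1)^2},\qquad a_0=A+B-2T,\qquad a_{q+1}=A.$$
Since $1\leqslant T\leqslant B<A$, we have $0\leqslant\varepsilon a_i\leqslant R^{-(q+1)}$ for $i=0,\ldots,q+1$.

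*The large jobs.* For $i=0,\ldots,q+1$, *triple* $i$ consists of three jobs with data $(p,w)$ equal to
$$(R^i,\ 2R^{-i}),\qquad(3R^i+\varepsilon a_i,\ 3R^{-i}+\varepsilon a_i),\qquad(2R^i,\ R^{-i}).$$
Their ratios $p/w$, divided by $R^{2i}$, are $1/2$, a number in $[3/4,4/3]$, and $2$. So the WSPT order lists the triples one after the other, each in the displayed order. Triple $i$ has total processing time at most $7R^i$ and total weight at most $7R^{-i}$.

Encode the machine of job $j$ by a sign $s_j\in\{-1,+1\}$. Jobs $j$ and $j'$ share a machine exactly when $(1+s_js_{j'})/2=1$. An assignment of the large jobs thus costs $C_0+H(s)/2$, where
$$C_0=\sum_jK_{jj}+\tfrac12\sum_{j<j'}K_{jj'},\qquad H(s)=\sum_{j<j'}s_js_{j'}K_{jj'}.$$
Let $\pi_i$ and $\omega_i$ be the sums of $s_jp_j$ and of $s_jw_j$ over triple $i$. Then
$$H(s)=\sum_iH_i+\sum_{h<i}\pi_h\omega_i,$$
where $H_i$ collects the pairs inside triple $i$. Each term of the last sum is at most $49/R$ in absolute value, so this sum is at most $1/2$ in absolute value.

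If the three jobs of triple $i$ have signs $s,s',s''$, then $H_i=ss'\lambda_i+s's''\lambda_i'+ss''$ with constants $\lambda_i,\lambda_i'\geqslant3$. Call the triple *proper* if $s=s''=-s'$. In that case $H_i=1-\lambda_i-\lambda_i'$. In every other case $H_i$ is larger by at least $4$. Put $H^0=\sum_i(1-\lambda_i-\lambda_i')$. If some triple is not proper, then $H(s)\geqslant H^0+3$.

If all triples are proper, let $\sigma_i$ be the sign of the middle job of triple $i$. Then $\pi_i=\omega_i=\varepsilon\sigma_ia_i$, and
$$H(s)=H^0+\frac{\varepsilon^2}2\Big[\Big(\sum_{i=0}^{q+1}\sigma_ia_i\Big)^2-\sum_{i=0}^{q+1}a_i^2\Big].$$
Call an assignment *perfect* if all triples are proper and $\sum_i\sigma_ia_i=0$. By exchanging the machines, we always take $\sigma_{q+1}=+1$.

Let $Y=\{i\in\{1,\ldots,q\}:\sigma_i=-1\}$. If $\sigma_0=+1$, then $\sum_i\sigma_ia_i\geqslant2(A-T)>0$. If $\sigma_0=-1$, then $\sum_i\sigma_ia_i=2(T-\sum_{i\in Y}a_i)$. So the perfect assignments correspond exactly to the solutions $Y$. They all have the same cost
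$$C^\star=C_0+\frac{H^0}2-\frac{\varepsilon^2}4\sum_{i=0}^{q+1}a_i^2,$$
which is computable in polynomial time. Every other assignment of the large jobs costs at least $C^\star+\varepsilon^2/4$.

*The small jobs.* For $i=1,\ldots,q$, consider first a job with data $(2R^i,3R^{-i})$. In WSPT order it lies between the first two jobs of triple $i$. Let $\Gamma_i$ be the sum of its $K$-values with all large jobs. Triple $i$ contributes between $11$ and $13$, and each other triple at most $21/R$. Hence $11\leqslant\Gamma_i\leqslant14$.

Fix a perfect assignment, with solution $Y$. Put
$$z_i=\sum_{h\geqslant i}\sigma_ha_h=-\sum_{h<i}\sigma_ha_h\in[A-B,\,A+B],\qquad c_i=2R^i-3R^{-i}\in[1,\,2R^q].$$
The sum of the same $K$-values, each multiplied by the sign of the large job, equals
$$3R^{-i}\big(-\sigma_iR^i-\varepsilon z_i\big)+2R^i\big(2\sigma_iR^{-i}+\varepsilon z_i\big)=\sigma_i+\varepsilon c_iz_i.$$
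Since $0\leqslant\varepsilon c_iz_i\leqslant\varepsilon c_i(A+B)\leqslant1$, its absolute value is $1+\varepsilon c_i\sigma_iz_i$. On the cheaper of the two machines, the $K$-values of this job with the large jobs therefore add up to $\frac12(\Gamma_i-1-\varepsilon c_i\sigma_iz_i)$.

Let $b_i=\Gamma_i-1-\varepsilon c_i(A+B)\in[9,13]$, which does not depend on the assignment. We define small job $i$ by the data $\frac{2\tau}{b_i}\,(2R^i,3R^{-i})$. On the cheaper machine, its $K$-values with the large jobs add up to
$$\tau(1+\varepsilon e_i),\qquad\text{where } e_i=\frac{c_i\,(A+B-\sigma_iz_i)}{b_i}.$$
The bounds on $z_i$, $c_i$ and $b_i$ give
$$0\leqslant e_i\leqslant BR^q\ \text{ if } i\notin Y,\qquad\qquad e_i\geqslant\frac{2A}{13}\geqslant G\ \text{ if } i\in Y.\tag{2}$$
Each $K$-value that involves only small jobs is at most $6(2\tau/9)^2<\tau^2$. Together, these values contribute at most $q^2\tau^2\leqslant\tau\varepsilon$ to any schedule.

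*The instance.* Take all large and small jobs, and put
$$n=3(q+2)+k,\qquad\Theta=C^\star+\tau(k+\varepsilon G).$$
All numbers have polynomial encoding length. Since $\varepsilon G\leqslant1$, we have $\Theta\leqslant C^\star+\varepsilon^2/4$.

Small jobs have $p<1$ and $w<R^{-(q+1)}$, so every large job dominates every small job. By (F1), replacing a small job by a large one increases the cost of every assignment. Hence an optimal selection consists of all large jobs and a set $X$ of $k$ small jobs.

Suppose that $X$ meets every solution, and take any assignment of the selected jobs. If it is not perfect on the large jobs, it costs at least $C^\star+\varepsilon^2/4\geqslant\Theta$. If it is perfect, with solution $Y$, then $X\cap Y\neq\emptyset$. By (2) it costs at least $C^\star+\tau(k+\varepsilon G)=\Theta$.

Now suppose that $X$ misses a solution $Y$. Take the corresponding perfect assignment and put each small job on its cheaper machine. By (2) the cost is at most
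$$C^\star+\tau(k+\varepsilon qBR^q)+\tau\varepsilon=\Theta-\tau\varepsilon<\Theta.$$
This proves the theorem for $m=2$.

For $m>2$, add $m-2$ jobs with $p=w=\Lambda$, increase $n$ by $m-2$, and increase $\Theta$ by $(m-2)\Lambda^2$. Let $\delta$ be the smallest processing time or weight of the previous jobs. Choose $\Lambda$ larger than all previous data and such that $\Lambda\delta$ exceeds the cost of all previous jobs on one machine. The new jobs dominate the others, so the leader selects them. A new job that shares a machine adds at least $\Lambda\delta$ to the cost, so the follower leaves each of them alone. The two-machine instance remains. $\square$

Identical machines are a special case of uniform machines, and membership in $\Sigma_2^p$ holds for any speeds. Since mixed integer linear feasibility is in $\mathcal{NP}$ (see also Woeginger, 2021), we obtain the following consequence.

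**Corollary 2.1.1.** *The decision version of $Q|ADV\text{-}n|\sum_j w_jC_j^F$ is $\Sigma_2^p$-complete. Unless $\mathcal{NP}=\Sigma_2^p$, this problem has no linear MIP formulation that can be constructed in polynomial time, even for two identical machines.*

### 2.3. The single machine problem with a cooperative leader

Here the leader minimizes $f(S)$ subject to $|S|=n$. This is the $1|OPT\text{-}n|\sum_j w_jC_j^F,\sum_j w_jC_j^L$ problem, in which both agents use the same weights. For $t\geqslant0$, define
$$V_{j,k}(t)=\min\{f(U)+t\,w(U):\ U\subseteq\{j,\ldots,N\},\ |U|=k\}.$$
This is the least cost of $k$ jobs from $\{j,\ldots,N\}$ when the machine starts at time $t$. When finite, it is a concave piecewise linear function of $t$.

**Lemma 2.2.** *On $t\geqslant0$, the function $V_{j,k}$ has at most $k(N-k)+1$ linear pieces.*

*Proof.* Let $S\neq S'$ be left-justified minimizers at $t$ and $t'$ respectively, with $0\leqslant t<t'$. We show that the sum of the indices is larger in $S'$ than in $S$.

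Take $x\in S\setminus S'$ and $y\in S'\setminus S$. They are not identical, because both sets are left-justified. Neither dominates the other, because by (F1) an exchange would then improve $S$ or $S'$. So $x$ and $y$ are incomparable.

Scan the symmetric difference of $S$ and $S'$ by increasing index. Cut it each time equally many jobs of $S$ and of $S'$ have been seen. In the $e$th segment, let $E_e$ be the jobs that belong to the same set as its first job, and let $L_e$ be the others. Then $|E_e|=|L_e|$, and for each $h$ the $h$th job of $E_e$ precedes the $h$th job of $L_e$. By (F2),
$$\alpha_e=p(L_e)-p(E_e)>0,\qquad\beta_e=w(E_e)-w(L_e)>0.$$
Let $\hat S=(S\cap S')\cup\bigcup_eE_e$ and $\hat S'=(S\cap S')\cup\bigcup_eL_e$. Both sets have $k$ jobs. Call segment $e$ *reversed* if $E_e\subseteq S'$.

The sums $f(S)+f(S')$ and $f(\hat S)+f(\hat S')$ differ only in pairs of jobs from two segments $e<e'$ of which exactly one is reversed. Two such segments contribute to the difference
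$$p(E_e)w(L_{e'})+p(L_e)w(E_{e'})-p(E_e)w(E_{e'})-p(L_e)w(L_{e'})=\alpha_e\beta_{e'}>0.$$
Consequently,
$$\big[f(S)+tw(S)+f(S')+t'w(S')\big]-\big[f(\hat S)+tw(\hat S)+f(\hat S')+t'w(\hat S')\big]\ \geqslant\ (t'-t)\sum_{e\text{ reversed}}\beta_e.$$
The left-hand side is nonpositive by the optimality of $S$ and $S'$. So no segment is reversed, and $S'$ has the larger sum of indices.

Now pick a left-justified minimizer at an interior point of each piece. These sets are distinct, since their weights are the slopes of the pieces. Their index sums thus increase strictly, and the index sum of $k$ jobs takes at most $k(N-k)+1$ values. $\square$

**Theorem 2.3.** *A set of $n$ jobs of minimum total weighted completion time on one machine can be found with $\mathcal O(n^2N^2)$ arithmetic operations.*

*Proof.* We have $V_{j,0}=0$, and $V_{N+1,k}=+\infty$ for $k>0$. By (1),
$$V_{j,k}(t)=\min\{V_{j+1,k}(t),\ w_j(t+p_j)+V_{j+1,k-1}(t+p_j)\}.$$
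Store each function on $t\geqslant0$ as the sorted list of its pieces. By Lemma 2.2, each of the $\mathcal O(nN)$ functions is obtained by a merge in $\mathcal O(nN)$ operations. The optimal value is $V_{1,n}(0)$, and backtracking gives the set. $\square$

**Remark.** For a maximizing leader, the terms $\alpha_e\beta_{e'}$ work against the exchange and this proof fails. In Section 3 we therefore compute only a part of each value function.

### 2.4. Properties of the optimal selections

We return to the adversarial problem on one machine. Given a set $S$, define the *score* of any job $j$, selected or not, by
$$g_j(S)=\tfrac12K_{jj}+\sum_{i\in S}K_{ij}=\tfrac12p_jw_j+w_j\,p(S_{\leqslant j})+p_j\,w(S_{>j}).\tag{3}$$
Also put $D_{ij}=K_{ii}+K_{jj}-2K_{ij}$. We have $D_{ij}\geqslant0$, because $K_{ij}\leqslant\sqrt{K_{ii}K_{jj}}$.

For the rest of the paper, fix a left-justified optimal selection $S^*$ and write $g_j=g_j(S^*)$. The *pivot* $r$ is the job of $S^*$ with minimum score, ties being broken in favor of the largest index.

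**Lemma 2.4.** *The following properties hold.*

*(i) If $j\in S^*$, then $g_j\geqslant g_r$. If $j\notin S^*$, then $g_j\leqslant g_r-\frac12D_{rj}$.*

*(ii) A job that dominates $r$ is in $S^*$. A job dominated by $r$ is not in $S^*$. A job $j$ identical to $r$ is in $S^*$ if and only if $j\leqslant r$.*

*Proof.* The first part of (i) follows from the definition of $r$. For $j\notin S^*$, replacing $r$ by $j$ changes $f$ by
$$\sum_{i\in S^*}K_{ij}-K_{rj}+K_{jj}-\sum_{i\in S^*}K_{ir}=g_j-g_r+\tfrac12D_{rj}.$$
This quantity is nonpositive because $S^*$ is optimal.

By (F1), a job that dominates $r$ has a score larger than $g_r$, and a job dominated by $r$ has a smaller one. With (i), this gives the first two claims of (ii). A job $j$ identical to $r$ has score $g_r$. If $j>r$, it is not in $S^*$ by the choice of $r$. If $j\leqslant r$, it is in $S^*$ because $S^*$ is left-justified. $\square$

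The next lemma bounds the margin $D_{rj}$ from below. The *window* of $r$ is the set of jobs $j$ with $\frac12\,p_r/w_r\leqslant p_j/w_j\leqslant2\,p_r/w_r$. It is an interval of indices that contains $r$.

**Lemma 2.5.** *Let $j$ be incomparable with $r$.*

*(i) If $j$ is outside the window, then $D_{rj}>\frac12K_{rr}$.*

*(ii) If $j$ is inside the window, then $D_{rj}\geqslant\frac12\big(p_r|w_j-w_r|+w_r|p_j-p_r|\big)>0$.*

*Proof.* Let $\alpha$ be the smaller and $\beta$ the larger of $p_j/p_r$ and $w_j/w_r$. Then $\alpha<1<\beta$ and
$$D_{rj}/K_{rr}=1+\alpha\beta-2\alpha=(1-\alpha)+\alpha(\beta-1).$$
Outside the window we have $\beta>2\alpha$, so this quantity exceeds $1+2\alpha^2-2\alpha\geqslant\frac12$. Inside the window we have $\alpha\geqslant\beta/2>\frac12$, so it is at least $\frac12[(1-\alpha)+(\beta-1)]$. Multiplying by $K_{rr}=p_rw_r$ gives both claims. $\square$

## 3. A strongly polynomial algorithm

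A vector $\theta\in(\mathbb Q\cup\{-\infty,+\infty\})^N$ is a *valid threshold vector* if, for every job $j$,
$$j\in S^*\iff g_j(S^*)\geqslant\theta_j.$$
Such a vector does not reveal $S^*$ directly, since the scores themselves depend on $S^*$. The algorithm therefore has two stages. It first lists polynomially many vectors, one of which is valid. For each of them it then runs a dynamic program, which finds an optimal selection when the vector is valid.

### 3.1. Generation of the thresholds

The constant vector with entries $g_r$ is valid, but $g_r$ has too many possible values to be enumerated. A coarse estimate of $g_r$ suffices outside the window, where the margin is large. Inside the window the margin can be arbitrarily small. There we estimate the difference $g_j-g_r$ instead, because the error in this difference shrinks with the margin.

**Lemma 3.1.** *One can construct $N(8n+1)^2$ vectors, each in $\mathcal O(N^2)$ operations, such that at least one of them is a valid threshold vector.*

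*Proof.* Let $P=p(S^*_{\leqslant r})$ and $W=w(S^*_{>r})$, so that $g_r=\frac12K_{rr}+w_rP+p_rW$. Let $P_0$ be the total processing time of the jobs $i<r$ that dominate $r$. Let $W_0$ be the total weight of the jobs $i>r$ that dominate $r$. By Lemma 2.4(ii), all these jobs are in $S^*$.

By the WSPT order, a job $i\leqslant r$ with $p_i>p_r$ also has $w_i>w_r$, so it dominates $r$. In the same way, a job $i>r$ with $w_i>w_r$ dominates $r$. Hence
$$0\leqslant P-P_0\leqslant np_r,\qquad0\leqslant W-W_0\leqslant nw_r.$$
So there are integers $u,v\in\{0,\ldots,8n\}$ for which $\tilde P=P_0+up_r/8$ and $\tilde W=W_0+vw_r/8$ satisfy
$$|\tilde P-P|\leqslant p_r/16,\qquad|\tilde W-W|\leqslant w_r/16.\tag{4}$$

We enumerate all triples $(r,u,v)$ and build one vector for each by the three rules below. The rules use only the triple and the data. To *accept* job $j$ means to set $\theta_j=-\infty$, and to *reject* it means to set $\theta_j=+\infty$. We verify that the vector is valid when $r$ is the pivot and (4) holds.

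*Rule 1: $j$ dominates $r$, is dominated by $r$, or is identical to $r$ (including $j=r$).* Accept or reject $j$ as prescribed by Lemma 2.4(ii).

*Rule 2: $j$ is incomparable with $r$ and outside the window.* Set
$$\theta_j=\tfrac38K_{rr}+w_r\tilde P+p_r\tilde W.$$
By (4), we have $g_r-\frac14K_{rr}\leqslant\theta_j\leqslant g_r$. If $j\in S^*$, then $g_j\geqslant g_r\geqslant\theta_j$. If $j\notin S^*$, Lemmas 2.4(i) and 2.5(i) give $g_j<g_r-\frac14K_{rr}\leqslant\theta_j$.

*Rule 3: $j$ is incomparable with $r$ and inside the window.* Treat these jobs by increasing value of $|j-r|$. Let $I_j=\{r+1,\ldots,j-1\}$ if $j>r$, and $I_j=\{j+1,\ldots,r\}$ if $j<r$. The jobs of $I_j$ lie in the window and are closer to $r$ than $j$ is. By Rule 1 and by induction, each of them has already been accepted or rejected correctly. So $S^*\cap I_j$ is known: it is the set of accepted jobs of $I_j$.

In the expression $w_jP+p_jW$, a job $i\in S^*$ contributes $p_iw_j$ if $i\leqslant r$, and $p_jw_i$ if $i>r$. For $i\notin I_j$ this contribution is $K_{ij}$. For $i\in I_j$ it is $K_{ij}+|p_iw_j-p_jw_i|$. Therefore
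$$g_j-g_r=(w_j-w_r)P+(p_j-p_r)W+\tfrac12(K_{jj}-K_{rr})-\sum_{i\in S^*\cap I_j}|p_iw_j-p_jw_i|.$$
Let $\Delta_j$ be the right-hand side with $\tilde P,\tilde W$ in place of $P,W$. By (4) and Lemma 2.5(ii),
$$|\Delta_j-(g_j-g_r)|\leqslant\frac{p_r|w_j-w_r|+w_r|p_j-p_r|}{16}\leqslant\frac{D_{rj}}8.$$
By Lemma 2.4(i), we get $\Delta_j\geqslant-\frac18D_{rj}$ if $j\in S^*$, and $\Delta_j\leqslant-\frac38D_{rj}$ otherwise. We accept $j$ if $\Delta_j\geqslant-\frac14D_{rj}$, and reject it otherwise. Since $D_{rj}>0$, this decision is correct.

Each entry takes $\mathcal O(N)$ operations. $\square$

### 3.2. Dynamic programming with threshold pruning

Let $\theta$ be any vector in $(\mathbb Q\cup\{-\infty,+\infty\})^N$. For $j=N+1,N,\ldots,1$ and $k=0,\ldots,n$, we build a list $\mathcal L_{j,k}$ of *states*. A state is a pair $(W,F)=(w(U),f(U))$, for some $U\subseteq\{j,\ldots,N\}$ with $|U|=k$. Its *line* is the function $t\mapsto F+tW$, which gives the cost of $U$ when it starts at time $t$.

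To *reduce* a list, we keep one state of largest $F$ for each value of $W$. We then delete every state whose line is strictly below the upper envelope of the list for all real $t$. Each remaining state has a nonempty closed interval of values $t$ at which its line attains the envelope. This interval, which may be a single point, is the *range* of the state.

Ranges are ordered like slopes. Let $t$ be in the range of $(W,F)$ and $t'$ in the range of $(W',F')$, in the same list. Adding $F+tW\geqslant F'+tW'$ and $F'+t'W'\geqslant F+t'W$ gives
$$W<W'\ \Longrightarrow\ t\leqslant t'.\tag{5}$$

We start with $\mathcal L_{N+1,0}=\{(0,0)\}$, the other lists of level $N+1$ being empty. To process job $j$, we use the function
$$\gamma_j(t,W)=\tfrac12p_jw_j+w_jt+p_jW,$$
which has the form of the score (3). Each state $(W,F)$ of each list $\mathcal L_{j+1,k}$ undergoes two tests.

* **Copy.** If $\gamma_j(t,W)<\theta_j$ for some $t$ in its range, put $(W,F)$ into $\mathcal L_{j,k}$.
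* **Extend.** If $k<n$ and $\gamma_j(t,W)\geqslant\theta_j$ for some $t$ in its range, put $\big(W+w_j,\ F+p_j(W+w_j)\big)$ into $\mathcal L_{j,k+1}$.

All lists of level $j$ are then reduced. By (1), extending the state of $U$ gives the state of $U\cup\{j\}$. So every state comes from an actual set of jobs, which we recover through parent pointers. At the end, if $\mathcal L_{1,n}$ is not empty, we return the set of a state of largest $F$ in it.

**Lemma 3.2.** *For every vector $\theta$, the dynamic program uses $\mathcal O(nN^2)$ operations. If $\theta$ is a valid threshold vector, it returns an optimal selection.*

*Proof.* We first show that, in each list, at most one state is both copied and extended. Suppose that $(W,F)$ is extended, so that $\gamma_j(t,W)\geqslant\theta_j$ for some $t$ in its range. Take a state $(W',F')$ of the same list with $W'>W$, and any $t'$ in its range. By (5) we have $t'\geqslant t$. As $\gamma_j$ increases in both arguments, $\gamma_j(t',W')\geqslant\theta_j$. So $(W',F')$ is not copied. The slopes in a reduced list are distinct, and the claim follows.

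Only the lists with $k<n$ have extended states. Hence the total number of states grows by at most $n$ from one level to the next, and never exceeds $nN+1$. We keep the lists sorted by slope. Each new list is a merge of two sorted lists, and the usual stack scan reduces it and computes the ranges in linear time. Each test is decided at one end of the range. A level thus takes $\mathcal O(nN)$ operations, and the whole program takes $\mathcal O(nN^2)$.

Now let $\theta$ be valid. For every $U\subseteq\{j,\ldots,N\}$ with $|U|=|S^*_{\geqslant j}|$, the set $S^*_{<j}\cup U$ is a feasible selection. By (1) and the optimality of $S^*$,
$$f(U)+t\,w(U)\leqslant f(S^*_{\geqslant j})+t\,w(S^*_{\geqslant j})\qquad\text{for } t=p(S^*_{<j}).\tag{6}$$
We prove by downward induction on $j$ that the state of $S^*_{\geqslant j}$ belongs to $\mathcal L_{j,|S^*_{\geqslant j}|}$ and that its range contains $p(S^*_{<j})$. This is clear for $j=N+1$.

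Assume it for $j+1$. The range of the state of $S^*_{>j}$ then contains $t=p(S^*_{\leqslant j})$, and by (3),
$$\gamma_j\big(t,\,w(S^*_{>j})\big)=g_j(S^*).$$
Since $\theta$ is valid, this state is copied if $j\notin S^*$ and extended if $j\in S^*$. In both cases the state of $S^*_{\geqslant j}$ is put into the correct list. By (6), its line attains the envelope of that list at $p(S^*_{<j})$. So it survives the reduction, with $p(S^*_{<j})$ in its range.

For $j=1$, we find that $\mathcal L_{1,n}$ contains a state with $F=f(S^*)$. $\square$

### 3.3. The complete algorithm

**Theorem 3.3.** *The $1|ADV\text{-}n|\sum_j w_jC_j^F$ problem can be solved in strongly polynomial time, with $\mathcal O(n^3N^3)$ arithmetic operations, as follows:*

*(i) sort the jobs in WSPT order and construct the vectors of Lemma 3.1;*

*(ii) run the dynamic program of Section 3.2 for each of them;*

*(iii) return the best selection found.*

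*Proof.* Each run returns either a set of $n$ jobs or nothing. By Lemma 3.1 one of the vectors is valid, and by Lemma 3.2 the corresponding run returns an optimal selection. There are $\mathcal O(n^2N)$ runs, each of $\mathcal O(nN^2)$ operations.

The entries of the states, the finite thresholds and the values $\Delta_j$ are sums of polynomially many products of at most two input numbers, with coefficients of polynomial encoding length. The finite ends of the ranges are quotients of two such sums. So all numbers computed have polynomial encoding length. $\square$

## 4. Conclusion

We have classified adversarial job selection for the total weighted completion time. It is strongly polynomial on one machine and $\Sigma_2^p$-complete on two or more identical machines. On one machine, the best selection can also be found in strongly polynomial time.

These results are theoretical. We have not implemented the algorithms, and we have not tried to optimize the exponent in Theorem 3.3. Two further questions remain open. The first is whether the single machine problem stays polynomial when the leader's objective includes an arbitrary profit for each selected job. Our construction of the thresholds relies on dominance, which such profits destroy. The second is the complexity of the two-machine problem with data encoded in unary, since the reduction of Theorem 2.1 uses exponentially large numbers.

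## References

Brown, G.G., Carlyle, W.M., Royset, J.O., Wood, R.K., 2005. On the complexity of delaying an adversary's project. In: *The Next Wave in Computing, Optimization, and Decision Technologies*. Springer, 3–17.

Engels, D.W., Karger, D.R., Kolliopoulos, S.G., Sengupta, S., Uma, R.N., Wein, J., 2003. Techniques for scheduling with rejection. *Journal of Algorithms* 49, 175–191.

Gafarov, E.R., Lazarev, A.A., Werner, F., 2012. Transforming a pseudo-polynomial algorithm for the single machine total tardiness maximization problem into a polynomial one. *Annals of Operations Research* 196, 247–261.

Grüne, C., Wulf, L., 2025. The complexity of blocking all solutions. arXiv:2502.05348.

Gupta, A., Krishnaswamy, R., Kumar, A., Segev, D., 2009. Scheduling with outliers. arXiv:0906.2020.

Kis, T., Kovács, A., 2012. On bilevel machine scheduling problems. *OR Spectrum* 34, 43–68.

Mnich, M., Wiese, A., 2015. Scheduling and fixed-parameter tractability. *Mathematical Programming* 154, 533–562.

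Murota, K., 2003. *Discrete Convex Analysis*. SIAM.

Schau, Q., Ploton, O., T'kindt, V., Hoogeveen, H., Della Croce, F., Hoogeveen, J., 2026. Solution of a bilevel optimistic scheduling problem on parallel machines. arXiv:2603.05107.

Skutella, M., 2001. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM* 48, 206–242.

Smith, W.E., 1956. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3, 59–66.

T'kindt, V., Della Croce, F., Agnetis, A., 2024. Single machine adversarial bilevel scheduling problems. *European Journal of Operational Research* 315, 63–72.

Woeginger, G.J., 2021. The trouble with the second quantifier. *4OR* 19, 157–181.
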